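# The Exact Price of Value Error in Homomorphisms Beyond Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A homomorphism replaces a history-based environment by $S$ abstract states and $A$ abstract actions. Existing guarantees for non-Markovian homomorphisms carry a permanent loss proportional to the approximation error. If the map preserves only the optimal value and an optimal action, the surrogate-MDP method gives no guarantee at all.

We determine what a learning agent can achieve with such a map in a single life without resets. Suppose that the optimal values of merged histories differ by at most $\varepsilon$. Then the time needed to reach regret $\delta$ per step is $A^{\varepsilon/\delta}$, up to polynomial factors. When $S$ and the effective horizon $H$ are large but subpolynomial in the lifetime $T$, the minimax regret is $(1+o(1))\,\varepsilon T\ln A/\ln T$. The constant does not improve if the map also preserves action values to within $\varepsilon$ and is Markov to any fixed precision.

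If every wrong action costs at least $\Delta$, the loss can be driven to zero with polynomially many samples even when $\varepsilon$ exceeds $\Delta$. The degree of the polynomial grows linearly with $\varepsilon/\Delta$, and this is necessary.

**Keywords:** homomorphism, state aggregation, non-MDP, value aggregation, minimax regret, reinforcement learning.

## 1 Introduction

In General Reinforcement Learning (GRL) the environment may depend on the entire interaction history. No situation occurs twice, so an agent can learn only by treating different situations as alike. A *homomorphism* says which ones, by mapping history-action pairs to a small set of abstract state-action pairs [26, 23].

The abstract process need not be a Markov Decision Process (MDP). Hutter's Extreme State Aggregation (ESA) [9] shows this for state maps, and Majeed and Hutter [19] extend it to homomorphisms. They average the histories of each abstract pair with a *stochastic inverse* and solve the resulting *surrogate MDP*. Write $H=1/(1-\gamma)$. If merged pairs have optimal action values within $\varepsilon$ (*Q-uniformity*), the surrogate's policy loses at most $4\varepsilon H^2$.

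That work leaves two issues unresolved. The first is how an agent should learn from experience. The second concerns *V-uniform* maps, which preserve a single number per history, namely its value. Their surrogate policies can be arbitrarily bad even when merged histories share an optimal action [9, Theorem 10]. Later repairs refine the map by the set of all near-optimal actions, at a cost exponential in their number [20], or conjecture weaker guarantees in expectation [18, Section 11.2].

Dong, Van Roy and Zhou [3, 4] addressed learning for Q-uniform maps. They show that optimistic Q-learning eventually loses $O(\varepsilon)$ per step, and that the best abstract policy can itself lose $\varepsilon$ per step. This suggests that a floor of order $\varepsilon$ is the end of the matter.

That floor combines two different defects. A map has *policy error* if no abstract policy acts optimally. It has *value error* if it merges histories of different value. The lower bound just mentioned concerns policy error. Value error can in principle be overcome by direct policy search, but the generic bounds for doing so are exponential in the number of states or in the horizon [11]. What value error really costs is the question we answer.

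**Contributions.** Let $\varepsilon_\pi$ and $\varepsilon_V$ be the two errors.

1. For every integer $W\ge1$ we give an agent whose regret per step approaches at most $\varepsilon_\pi+\varepsilon_V/W$, in a time that is $A^W$ times a polynomial. It applies to every environment and homomorphism, and knows neither error. A variant is computationally efficient for each fixed $W$ (Theorem 3).
2. This trade-off is exact. The learning time is $A^{\varepsilon_V/\delta}$ up to polynomial factors, and we find the minimax regret with its leading constant. The lower bound holds for maps that are simultaneously Q-uniform, almost Markov and almost advantage-preserving (Theorems 4–6).
3. With an action gap $\Delta$, polynomially many samples drive the loss to zero for every fixed ratio $\varepsilon_V/\Delta$. The ratio determines the degree of the polynomial up to a constant factor (Theorems 7 and 8).

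Section 2 fixes the setting and Section 3 gives two examples. Section 4 constructs the agent, Section 5 states the results, and Section 6 compares them with earlier work. Proofs, lemmas and notation are in Appendices A, B and C.

## 2 Preliminaries

### 2.1 General Reinforcement Learning Framework

The sets $\mathcal A$, $\mathcal O$ and $\mathcal R$ of actions, observations and rewards are finite. At time $t=0,1,\dots$ the agent sees the history $h_t$ and takes an action $a_t$. It then receives an observation and a reward $r_t$, drawn from an unknown environment $P(\cdot\mid h_ta_t)$. Statements about all histories refer to those that are possible under $P$.

**Assumption 1** (Discounting and rewards). *The discount factor is $\gamma\in(0,1)$, and $\mathcal R\subseteq[0,1]$.*

The value and action-value functions $V^\Pi,Q^\Pi$ of a history-based policy $\Pi$ therefore lie in $[0,H]$. The optimal value $V^*$ is the only bounded solution of the Bellman optimality equation.

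Following [17], the *regret* of an agent against $\Pi$ is
$$R_T^\Pi:=\sum_{t<T}\mathbb E\big[(1-\gamma)V^\Pi(h_t)-r_t\big].$$
We drop the superscript when $\Pi$ is optimal. Let $J_t:=\mathbb E\sum_{j\ge0}\gamma^jr_{t+j}$ be the agent's own value at time $t$. Telescoping gives
$$\Big|R_T^\Pi-\frac1H\sum_{t<T}\big(\mathbb EV^\Pi(h_t)-J_t\big)\Big|\le H,\qquad \Big|R_T^\Pi-\sum_{t<T}\mathbb E\big[V^\Pi(h_t)-Q^\Pi(h_t,a_t)\big]\Big|\le H.\tag{1}$$
So regret $\delta$ per step means an average value loss of about $\delta H$ along the agent's life.

### 2.2 Homomorphism Setup

A homomorphism $\psi$ maps each pair $(h,a)$ to an abstract pair $(s,b)\in\mathcal S\times\mathcal B$. Put $S:=|\mathcal S|$ and $A:=|\mathcal B|\ge2$. Agents know $\psi$, $\gamma$ and the lifetime $T\ge2$.

**Assumption 2** (Causality and availability). *The state $s=\psi(h)$ depends on the history alone, as in [19]. At every history, every $b\in\mathcal B$ is the image of some action.*

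Fix one such action for each $h$ and $b$. To *play* $b$ is to take that action. An *abstract policy* is a map $\pi:\mathcal S\to\mathcal B$, and $\breve\pi(h)$ is the action taken when playing $\pi(\psi(h))$.

**The two errors.** The *value error* and the *policy error* of $\psi$ with respect to $\Pi$ are
$$\varepsilon_V^\Pi:=\sup_{\psi(h)=\psi(h')}\big(V^\Pi(h)-V^\Pi(h')\big),\qquad \varepsilon_\pi^\Pi:=\min_\pi\sup_h\big[V^\Pi(h)-Q^\Pi(h,\breve\pi(h))\big]_+ .$$
Again the superscript is dropped for an optimal $\Pi$. If $\Pi=\breve\pi$ for some abstract policy $\pi$, then $\varepsilon_\pi^\Pi=0$.

**Stronger conditions.** We call $\psi$

- *$\varepsilon$-Q-uniform* if $Q^*$ differs by at most $\varepsilon$ on merged pairs;
- *$\eta$-advantage-uniform* if $V^*-Q^*$ differs by at most $\eta$ on merged pairs;
- *$\eta$-Markov* if, for merged pairs, the joint laws of the reward and the next abstract state are within total variation $\eta$.

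An $\varepsilon$-Q-uniform map has $\varepsilon_V\le\varepsilon$ and $\varepsilon_\pi\le2\varepsilon$. A state map that rounds $V^*$ to precision $\varepsilon$ and records an optimal action has $\varepsilon_V\le\varepsilon$ and $\varepsilon_\pi=0$. This is the kind of map for which the surrogate method fails.

## 3 Motivation for Separating the Two Errors

**Delayed payment.** Let $\gamma\ge1/2$ and $\varepsilon\le1/2$. Two abstract states $s_1$ and $s_2$ alternate whatever the agent does. Action $0$ pays $\varepsilon/4$ at once. Action $1$ pays nothing at once, but taking it in $s_1$ raises the next reward by $\varepsilon$. Examples of this kind go back at least to [14].

The map is $\varepsilon$-Q-uniform. Its policy error is zero, since it is optimal to play $1$ in $s_1$ and $0$ in $s_2$. Yet in every surrogate MDP both actions lead from $s_1$ to $s_2$, and action $0$ pays more. Hence every stochastic inverse yields a policy that loses at least $(\gamma-\frac14)\varepsilon/(1-\gamma^2)\ge\varepsilon H/8$ from $s_1$.

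This loss is avoidable. An agent that watches two steps of real reward before consulting its value table sees the payment.

**A sliding lock.** Now let $W\ll H$ abstract states be visited cyclically, each with a secret action. Rewards are zero until the agent takes $W$ secret actions in a row, and are $\delta$ forever after.

The secret action is always optimal, so the policy error is again zero. After $j$ correct actions the value is $\gamma^{W-j}\delta H$, so the value error is at most $\delta W$. Any agent needs on the order of $A^W$ steps to open the lock, and it loses about $\delta$ per step until then.

Value error $\varepsilon$ can therefore conceal a lock of length $\varepsilon/\delta$. Our upper bound shows that it can conceal nothing worse.

## 4 Key Elements to Go Beyond Surrogate MDPs

A surrogate MDP has two weaknesses. Its stochastic inverse may evaluate different actions on different histories, which breaks V-uniform maps. It also consults an abstract value after every step, and so pays the value error every time. Our agent compares all its alternatives on the same histories, and consults its value table rarely.

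### 4.1 Controllers, Blocks and Cuts

A *controller* is a deterministic rule that selects an abstract action from the current history and the time at which it was put in charge. Every abstract policy is a controller. Fix a finite set $\mathcal C$ of controllers, an integer $L\ge1$ and a number $M\in[1,\infty]$.

The agent's life is divided into *blocks*. At the start of a block it draws a controller from a distribution $p$ of full support, and obeys it throughout the block. The *mass* $m$ of the block is the $p$-probability of the controllers that agree with all abstract actions played in it so far. After each step:

- with probability $1-\gamma$, decided by a private coin, the block *expires*;
- otherwise it is *cut* if it has lasted $L$ steps or if $m<1/M$;
- otherwise it continues.

Expiry is only a device for discounting, and the environment is never reset. The *width* of this rule is $N:=\min\{A^L,AMH\}$. It bounds the second moment of the importance weights (Lemma 9).

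The first block, and each block that follows an expiry, has the *label* $\bot$. A block that follows a cut is labelled by the abstract state in which it starts.

### 4.2 The Agent

The remaining parameters are a bonus $\lambda\in[0,H]$ and an accuracy $\xi\in(0,1]$. Put
$$Y:=L+2H,\qquad \Lambda:=\ln(|\mathcal C|T^2),\qquad n:=\big\lceil 16Y^2N\Lambda/\xi^2\big\rceil,\qquad \theta:=\sqrt{\Lambda/(Nn)} .$$
The agent keeps a distribution $p_z$ on $\mathcal C$ for each label $z$, initially uniform. It also keeps a number $\hat v(s)$ for each state, initially $H$. It repeats the following steps.

1. Run a block with the distribution $p_z$ of the current label. Let $G$ be its undiscounted total reward and $m$ its final mass.
2. Set $y:=G$ if the block expired, and $y:=G+\hat v(s')+\lambda$ if it was cut in abstract state $s'$.
3. For every controller $c$ that agrees with the block, multiply $p_z(c)$ by $\exp\big(-\theta(1-y/Y)/(m+\theta)\big)$. Then normalize.
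4. If label $z$ has just completed a *batch* of $n$ blocks, reset $p_z$ to uniform. If also $z\ne\bot$, set $\hat v(z):=\min\{\hat v(z),\bar y+\xi\}$, where $\bar y$ is the mean of $y$ over the batch.

Note that $\hat v\in[0,H]$ and $y\in[0,Y]$ at all times.

Step 3 is EXP4 [1] with implicit exploration [12, 22], applied to whole trajectories as in [11]. Placing an adversarial bandit at each state is the idea of V-learning [2, 10, 25], here in a batched form [21].

## 5 Main Results

We first treat V-uniform homomorphisms, then show that the stronger types are no easier, and finally add an action gap.

### 5.1 V-Uniform Homomorphisms

**Theorem 3** $(\psi_{V^\Pi})$. *Let $W\ge1$ be an integer, and run the agent with $L=W$, $M=\infty$ and $\lambda=0$.*

*(i) Let $\mathcal C$ be the set of abstract policies, so that $\Lambda=S\ln A+2\ln T$. Then for every environment and every policy $\Pi$,*
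$$R_T^\Pi\le\Big(\varepsilon_\pi^\Pi+\frac{\varepsilon_V^\Pi}{W}+\xi\Big)T+\frac{68\,SH(W+2H)^2A^W\Lambda}{\xi^2}.\tag{2}$$

*(ii) For a larger set $\mathcal C$, the agent needs only $O(SA)$ arithmetic operations per step on average, and (2) holds with $\Lambda\le(SA)^W\ln A+2\ln T$.*

*Proof.* See Appendix A. ∎

For an optimal $\Pi$, (1) turns (2) into a long-run value loss of at most $H(\varepsilon_\pi+\varepsilon_V/W+\xi)$. Nothing is assumed about the values of suboptimal actions. For $\Pi=\breve\pi$, the theorem says that the agent competes with every abstract policy, up to a $1/W$ fraction of that policy's own value error.

### 5.2 Q-Uniform and Approximate MDP Homomorphisms

The sliding lock is far from Markov, and its action gaps vary strongly within a state. The next theorem shows that neither feature is responsible for its difficulty. Our lower bounds apply to all agents, whatever their computing power and however they use the history.

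**Theorem 4** $(\psi_{\approx\mathrm{MDP}})$. *Let $0<\eta\le\varepsilon\le1$. Let $k,\ell\ge1$ be integers with $W:=k\ell\ge4$ and $H\ge4W$, and put $d:=k+\lceil\varepsilon/\eta\rceil$. There are a homomorphism with $1+d(A^\ell-1)/(A-1)$ states and a finite family of environments such that:*

*(i) In every member, the map has $\varepsilon_\pi=0$ and is $\varepsilon$-Q-uniform, $(4\varepsilon/H)$-Markov and $(\eta+\varepsilon\ell/H)$-advantage-uniform.*

*(ii) For every agent and every $T$, some member has*
$$R_T\ge\Big(1-T\binom d{k+1}A^{-\ell(k+1)}\Big)\Big(1-\frac{4W}H\Big)\frac{\varepsilon T}W .$$

*Proof.* See Appendix A. ∎

Theorems 3 and 4 match. We state this first as a learning time and then as a minimax regret.

**Theorem 5** (Learning time). *Let $0<\delta\le1$, $0<\varepsilon\le H$ and $\rho:=\varepsilon/\delta$.*

*(i) If $T\ge A^{\rho}\operatorname{poly}(S,A,H,1/\delta)$, for a universal polynomial, then some agent has $R_T\le(\varepsilon_\pi+\delta)T$ whenever $\varepsilon_V\le\varepsilon$.*

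*(ii) Let $\varepsilon\le1$, $\rho\ge6$, $H\ge8\rho^2$ and $T\le A^{\rho-1}/(2\rho)$. Then every agent has $R_T>\delta T$ on some $\varepsilon$-Q-uniform instance with $\varepsilon_\pi=0$ and at most $\rho+1$ states.*

*Proof.* See Appendix A. ∎

**Theorem 6** (Minimax regret). *Fix $A\ge2$, $\varepsilon\in(0,1]$ and $\eta>0$. Let $T\to\infty$ with $S,H=T^{o(1)}$, $S\ge e^{2\sqrt{\ln T}}$ and $H/\ln T\to\infty$.*

*Let $\mathfrak V$ be the class of pairs $(P,\psi)$ with at most $S$ states, $A$ abstract actions, $\varepsilon_\pi=0$ and $\varepsilon_V\le\varepsilon$. Let $\mathfrak M\subseteq\mathfrak V$ consist of those that are also $\varepsilon$-Q-uniform, $\eta$-Markov and $\eta$-advantage-uniform.*

*(i) For every class $\mathfrak X$ with $\mathfrak M\subseteq\mathfrak X\subseteq\mathfrak V$,*
$$\inf_{\rm agents}\ \sup_{\mathfrak X}\ R_T=(1+o(1))\,\frac{\varepsilon\,T\ln A}{\ln T}.$$

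*(ii) If $\mathfrak V$ is enlarged to allow $\varepsilon_\pi\le\varepsilon'$, where $\varepsilon'\le1/2$, its minimax regret becomes $\varepsilon'T+(1+o(1))\,\varepsilon T\ln A/\ln T$.*

*Proof.* See Appendix A. ∎

Policy error is thus paid in full, while value error is divided by $\log_AT$. In this regime, the approximate forms of the three homomorphism types of [19] are equally hard once the value error is given.

### 5.3 Homomorphisms with an Action Gap

We say that $\psi$ has *action gap* $\Delta>0$ if there is an abstract policy $\pi^*$ such that, at every history, playing $\pi^*(s)$ is optimal and playing any other abstract action has $V^*-Q^*\ge\Delta$.

Blocks of fixed length keep paying for value error after the agent has learned what to do. We therefore cut blocks by mass. A block can reach small mass only if the controllers disagree, and it is unlikely to do so without many wrong actions. The value error of a cut can then be charged to regret that the agent has already incurred.

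**Theorem 7** $(\psi_{V^*,\Delta})$. *Let $0\le\varepsilon\le H$, $\Delta>0$ and $k:=\lfloor\varepsilon/\Delta\rfloor+1$. Given $\delta\in(0,1]$, run the agent on the set of abstract policies with*
$$\xi=\frac{\delta}{6(k+1)},\qquad L=\Big\lceil H\ln\frac H\xi\Big\rceil,\qquad M=\frac{(AL)^kH}{\xi},\qquad\lambda=\varepsilon .$$
*If $\psi$ has action gap $\Delta$ and $\varepsilon_V\le\varepsilon$, then $R_T\le\delta T$ whenever $T\ge(AL)^k\operatorname{poly}(S,A,H,k,1/\delta)$, for a universal polynomial.*

*Proof.* See Appendix A. ∎

**Theorem 8** (The degree is necessary). *Let $k,\ell\ge1$ be integers, $0<\Delta\le1/3$, $H\ge4k\ell$ and $T\le\frac13((A-1)\ell)^k$. Then every agent has $R_T\ge\Delta T/(2\ell)$ on some instance with $2k\ell$ states, action gap $\Delta$ and $\varepsilon_V\le3k\Delta$.*

*Proof.* See Appendix A. ∎

To compare the two, fix $\varepsilon/\Delta\ge3$ and $\Delta\le1/3$, let $S$ and $H$ be large and of the same order, and take $\delta=\Delta/H$. Apply Theorem 8 with $k=\lfloor\varepsilon/(3\Delta)\rfloor$ and $\ell=\lfloor\min\{S,H\}/(4k)\rfloor$. The learning time is then polynomial in $AH$, with degree between $\lfloor\varepsilon/(3\Delta)\rfloor$ and $\varepsilon/\Delta+O(1)$.

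## 6 Discussion, Outlook and Conclusion

**Versus surrogate MDPs.** The guarantees of [9, 19, 20] concern a fixed policy and hold at every history. Ours concern a learner and hold on average over its life. They do not contradict the counterexample for V-uniform maps, and they do not decide the conjectures of [18] about surrogate policies. They show that V-uniform maps with small policy error support efficient learning without any refinement.

**Versus optimistic Q-learning.** The bounds of [3, 4] need Q-uniformity and contain a term of order $\varepsilon T$. Their criteria, episodic and average reward, differ from ours. Theorem 6 identifies which part of such a term is necessary.

**Versus unknown Markov games.** The unrecorded part of the history can be viewed as the move of a hidden opponent. For $W=1$, Theorem 3 is then essentially the argument of Tian et al. [25], and faster rates are known for such games [15, 16]. The game value, however, can lose order $\varepsilon_V$ at every step. Our results concern how far an agent can rise above it.

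**Versus lookahead and options.** Efroni, Ghavamzadeh and Mannor [7] show that lookahead divides abstraction error by its depth when planning with a known model. Our agent has no model and sees each history once. Its blocks resemble options [24], and in Theorem 7 they terminate according to the learner's own uncertainty.

**Versus misspecification thresholds.** Lock-type lower bounds for approximate value functions appear in [5]. Exact optimality under misspecification is known for richer function classes when the error is well below the action gap [6, 27]. For homomorphisms with a unique optimal abstract action, Theorems 7 and 8 show that no constant ratio is a threshold.

### 6.1 Outlook

**Computation.** The agents of Theorems 5–7 keep weights on all $A^S$ abstract policies. The efficient agent of Theorem 3(ii) pays $(SA^2)^W$ samples in place of $A^W$. We do not know whether this is necessary.

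**Sharper bounds.** We have not optimized the polynomial factors. The degree under an action gap is determined only up to a factor of three and an additive constant.

**Discovery.** The proofs allow any finite set of controllers that contains the comparator, at a cost of $\ln|\mathcal C|$. The rule for acting may therefore use features that the state map discards. The state map itself is assumed to be given.

### 6.2 Conclusion

A homomorphism that can express a good policy and roughly preserves its value is sufficient for learning. Its value error $\varepsilon$ causes no permanent loss. It sets the exponent of the learning time, which is $A^{\varepsilon/\delta}$ for regret $\delta$ per step.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[2] Y. Bai, C. Jin, T. Yu. Near-optimal reinforcement learning with self-play. *NeurIPS*, 2020.

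[3] S. Dong, B. Van Roy, Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.

[4] S. Dong, B. Van Roy, Z. Zhou. Simple agent, complex environment: Efficient reinforcement learning with agent states. arXiv:2102.05261.

[5] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

[6] S. Du, J. Lee, G. Mahajan, R. Wang. Agnostic Q-learning with function approximation in deterministic systems. *NeurIPS*, 2020.

[7] Y. Efroni, M. Ghavamzadeh, S. Mannor. Online planning with lookahead policies. *NeurIPS*, 2020.

[8] G. Farina, C.-W. Lee, H. Luo, C. Kroer. Kernelized multiplicative weights for 0/1-polyhedral games. *ICML*, 2022.

[9] M. Hutter. Extreme state aggregation beyond Markov decision processes. *Theoretical Computer Science*, 2016.

[10] C. Jin, Q. Liu, Y. Wang, T. Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.

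[11] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

[12] T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NIPS*, 2014.

[13] T. Kozuno, P. Ménard, R. Munos, M. Valko. Learning in two-player zero-sum partially observable Markov games with perfect recall. *NeurIPS*, 2021.

[14] L. Li, T. Walsh, M. Littman. Towards a unified theory of state abstraction for MDPs. *ISAIM*, 2006.

[15] J. Liu, H. Luo, L. Ratliff, Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.

[16] J. Liu, H. Luo, Z. Zhang, L. Ratliff. Online learning for uninformed Markov games: Empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205.

[17] S. Liu, H. Su. Regret bounds for discounted MDPs. arXiv preprint, 2020.

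[18] S. J. Majeed. *Abstractions of General Reinforcement Learning.* arXiv:2112.13404.

[19] S. J. Majeed, M. Hutter. Performance guarantees for homomorphisms beyond Markov decision processes. *AAAI*, 2019. arXiv:1811.03895.

[20] S. J. Majeed, M. Hutter. Reducing planning complexity of general reinforcement learning with non-Markovian abstractions. arXiv:2112.13386.

[21] W. Mao, L. Yang, K. Zhang, T. Başar. On improving model-free algorithms for decentralized multi-agent reinforcement learning. *ICML*, 2022.

[22] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NIPS*, 2015.

[23] B. Ravindran, A. Barto. Approximate homomorphisms: A framework for non-exact minimization in Markov decision processes. *KBCS*, 2004.

[24] R. Sutton, D. Precup, S. Singh. Between MDPs and semi-MDPs. *Artificial Intelligence*, 1999.

[25] Y. Tian, Y. Wang, T. Yu, S. Sra. Online learning in unknown Markov games. *ICML*, 2021.

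[26] W. Whitt. Approximations of dynamic programs, I. *Mathematics of Operations Research*, 1978.

[27] W. Zhang, Z. Fan, J. He, Q. Gu. Achieving constant regret in linear Markov decision processes. *NeurIPS*, 2024.

## A Omitted Proofs

The upper bounds use the lemmas and notation of Appendix B.

### A.1 Proof of Theorem 3

**(i)** Let $c^\circ$ be an abstract policy attaining $\varepsilon_\pi^\Pi$. Put
$$U:=V^\Pi-\varepsilon_\pi^\Pi H,\qquad x:=\frac{\gamma^W\varepsilon_V^\Pi}{1-\gamma^W},\qquad D:=\varepsilon_\pi^\Pi H+x .$$
The function $u$ of Lemma 12 satisfies $u(\psi(h'))\ge U(h')-x-\varepsilon_V^\Pi$. A block is cut with probability exactly $\gamma^W$. So Lemma 11 gives
$$\mathbb E^{c^\circ}\big[G+\mathbf 1_{\rm cut}\,u(s')\big]\ge U(h)-\gamma^W(x+\varepsilon_V^\Pi)=V^\Pi(h)-D ,$$
and Lemma 12 applies. Since $1-\gamma^W\ge W\gamma^W/H$, we have $D/H\le\varepsilon_\pi^\Pi+\varepsilon_V^\Pi/W$. Finally, $n\le17Y^2A^W\Lambda/\xi^2$.

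**(ii)** Call a sequence $\sigma=s_1b_1\cdots b_{j-1}s_j$ with $j\le W$ a *node*. There are at most $(SA)^W$ nodes. Let $\mathcal C$ consist of all maps from nodes to $\mathcal B$, applied to the abstract record of the current block. This set contains every abstract policy, so the proof of (i) applies.

For the implementation we use a recursion that is standard for game trees [8, 13]. For each label, the weight of a controller is a product of factors $w(\sigma,b)$, one for each record $\sigma b$ with which it agrees. All factors start at $1$, and step 3 changes exactly one of them. Define
$$Z(\sigma):=\frac1A\sum_b w(\sigma,b)\prod_sZ(\sigma bs),$$
with $Z:=1$ beyond depth $W$. Among the controllers that agree with $\sigma$, the weighted fraction that plays $b$ is $w(\sigma,b)\prod_sZ(\sigma bs)/(AZ(\sigma))$.

The agent samples each action with this probability, and $m$ is the product of the probabilities used. Unvisited nodes have $Z=1$ and need not be stored. After a block, only the nodes on its path are recomputed, at cost $O(SA)$ each. ∎

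### A.2 Proof of Theorem 4

**Construction.** Take $\mathcal A=\mathcal B$ with the identity action map. Put
$$\beta:=\gamma^\ell,\qquad u_1:=\frac{\beta^2\varepsilon}{k(1-\beta)},\qquad u_0:=u_1-\beta\varepsilon .$$
From $\beta\ell/H\le1-\beta\le\ell/H$ we obtain
$$\frac{u_1}\beta\le\frac{\varepsilon H}W\le\frac H4,\qquad \frac{\beta u_0}H\ge\frac{\beta^3\varepsilon}W-\frac\varepsilon H\ge\frac\varepsilon W\Big(1-\frac{4W}H\Big)\ge0.\tag{3}$$

An environment is specified by secret words $x_0,\dots,x_{d-1}\in\mathcal B^\ell$. Time is divided into rounds of $\ell$ steps. Round $i$ *succeeds* if its actions spell $x_{i\bmod d}$. A hidden *level* $u\in[u_0,u_1]$ starts at $u_0$ and changes at the end of each round.

- After a failure it becomes $u^-:=\max\{u_0,u-\eta\}$.
- After a success it becomes $u/\beta$, if this is at most $u_1$.
- A success with $u/\beta>u_1$ is an *overflow*. With probability $(u/\beta-u_1)/(H/2-u_1)$ the environment then moves to an absorbing *goal*. Otherwise the level becomes $u_1$.

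The reward is $1/2$ at the goal and $0$ elsewhere. The observation only says whether the goal has been reached. The abstract state is either the goal, or $i\bmod d$ together with the actions taken so far in the round. This map does not depend on the secrets and has the stated size. Note that
$$u/\beta-u\le u_1(1/\beta-1)=\beta\varepsilon/k.\tag{4}$$

**(i)** After $j<\ell$ steps of a round, let $U:=\gamma^{\ell-j}u/\beta$ if the actions so far are a prefix of the secret word, and $U:=\gamma^{\ell-j}u^-$ otherwise. At the goal let $U:=H/2$. At the start of a round, $U=u$.

On a prefix, the next secret letter has one-step backup $U$, and every other action has backup $\gamma^{\ell-j}u^-\le U$. Off the prefixes and at the goal, every action has backup $U$. Hence $U=V^*$. The abstract state determines an optimal action, so $\varepsilon_\pi=0$.

Within an abstract state only $u$ varies, over an interval of length $\beta\varepsilon$. This gives $\varepsilon$-Q-uniformity. The nonzero values of $V^*-Q^*$ are
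$$\gamma^{\ell-j}\big(u(1/\beta-1)+(u-u^-)\big),$$
which vary by at most $\varepsilon(1-\beta)+\eta\le\varepsilon\ell/H+\eta$. The only transition not determined by the abstract pair is the move to the goal. By (3) and (4), its probability is at most $4\varepsilon/H$.

**(ii)** Draw the secrets independently and uniformly. Fix the agent's random seed, and consider the actions it takes if the goal never appears. They do not depend on the secrets.

Any $d$ consecutive rounds use distinct secrets. They therefore contain more than $k$ successes with probability at most $\binom d{k+1}A^{-\ell(k+1)}$. Let $E$ be the event that this happens for no window starting in the first $T$ rounds.

On $E$ there is no overflow before time $T$. Suppose otherwise. Let $j$ be the round of the first overflow, and let $i\le j$ be the last round that started at level $u_0$. In rounds $i,\dots,j$, each failure lowers the level by exactly $\eta$. By (4), each success raises it by at most $\beta\varepsilon/k$, where the final success is counted before capping.

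Split these rounds into full windows of length $d$ and a shorter remainder. A full window changes the level by at most $\beta\varepsilon-(d-k)\eta\le0$. The remainder changes it by at most $\beta\varepsilon$. The uncapped level after round $j$ is thus at most $u_0+\beta\varepsilon=u_1$, a contradiction.

So on $E$ all rewards before time $T$ are zero, while $V^*\ge\beta u_0$. The terms $(1-\gamma)V^*(h_t)-r_t$ are nonnegative in every case. By (3), the claimed bound holds on average over the secrets, and hence for some choice of them. ∎

### A.3 Proof of Theorem 5

**(i)** Use Theorem 3(i) with $W=\lfloor\rho\rfloor+2$ and $\xi=\delta/(2W)$. Then $\varepsilon/W\le\delta-2\xi$, so it suffices that the last term of (2) is at most $\xi T$. We have $A^W\le A^{\rho+2}$ and $W\le H/\delta+2$. The factor $\ln T$ in $\Lambda$ costs only a further polynomial factor, because $\ln A^\rho\le(H/\delta)\ln A$.

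**(ii)** Use Theorem 4 with $\ell=1$, $\eta=\varepsilon$ and $k=W=\lceil\rho\rceil-2$. Then $d=k+1$, and there are $W+2\le\rho+1$ states. Both $TA^{-(W+1)}$ and $4W/H$ are at most $1/(2\rho)$. Since $W<\rho-1$,
$$R_T\ge(1-1/\rho)\,\varepsilon T/W=\delta T(\rho-1)/W>\delta T.\qquad∎$$

### A.4 Proof of Theorem 6

**Upper bounds.** Use Theorem 3(i) with $\xi=1/\ln^2T$. Let $W\le\log_AT$ be the largest integer for which the last term of (2) is at most $\xi T$. Apart from $A^W$, all factors in that term are $T^{o(1)}$. Hence $W=(1-o(1))\log_AT$, which gives both upper bounds.

**Lower bound in (i).** Use Theorem 4 with $\min\{\eta/2,\varepsilon\}$ in place of $\eta$, and with
$$k=\big\lceil\sqrt{\ln T}\,\big\rceil,\qquad \ell=\big\lceil\log_Ad+k^{-1}\log_A(T\ln T)\big\rceil .$$
Then $d=k+O(1)$ and $W=(1+o(1))\log_AT$. Also
$$T\binom d{k+1}A^{-\ell(k+1)}\le T(d/A^\ell)^{k+1}\le1/\ln T .$$
The number of states is at most $dA^\ell\le d^2A(T\ln T)^{1/k}$, which is eventually below $e^{2\sqrt{\ln T}}$. Since $W/H\to0$, the instances eventually lie in $\mathfrak M$, and Theorem 4(ii) gives the bound.

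**Lower bound in (ii).** Modify these instances as follows. Original actions are pairs $(b,j)$ with $j\in\{1,\dots,T\}$, and $\psi$ discards $j$. At time $t$ an extra reward $\varepsilon'$ is paid if $j$ equals a secret $j_t$. These secrets are independent and uniform for $t<T$, and equal to $1$ afterwards.

This raises $V^*$ by $\varepsilon'H$ everywhere. The value error is unchanged and the policy error is at most $\varepsilon'$. Any agent collects expected extra reward $\varepsilon'$ in total before time $T$. The argument of A.2 is unaffected if the $j_t$ are treated as part of the agent's seed. The lower bound therefore grows by $\varepsilon'(T-1)$. ∎

### A.5 Proof of Theorem 7

Take $\Pi$ optimal, $c^\circ=\pi^*$ and $D=0$. Then $u(\psi(h'))+\lambda\ge V^*(h')$, so Lemma 11 gives the hypothesis of Lemma 12. Hence
$$R_T\le\varepsilon\,\mathbb E[C]+\xi T+4SHn,\tag{5}$$
where $C$ counts the cut blocks that start before time $T$.

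Call an abstract action other than $\pi^*(s)$ a *mistake*. We claim that each block, given the past, is cut with at most $k$ mistakes with probability at most $2\xi/H$.

A cut at length $L$ has probability at most $\gamma^L\le\xi/H$. An outcome $\omega$ that is cut for its mass has probability $m(\omega)\nu(\omega)<\nu(\omega)/M$.

To sum these probabilities, define a *plan* to be a list of at most $k$ of the $L$ steps, each with a rank in $\{1,\dots,A-1\}$. Following a plan means playing the mistake of the given rank at the listed steps, and playing $\pi^*$ otherwise. There are at most $(1+(A-1)L)^k\le(AL)^k$ plans, and every outcome with at most $k$ mistakes is consistent with one of them.

Under a fixed plan, the outcomes consistent with it are disjoint events of probability $\nu(\omega)$. Their $\nu$-weights thus sum to at most $1$. Mass cuts with at most $k$ mistakes therefore have probability at most $(AL)^k/M=\xi/H$, which proves the claim.

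Let $X$ be the number of mistakes before time $T$. At most $T$ blocks start before that time, and they contain at most $X+L$ mistakes. So
$$\mathbb E[C]\le\frac{2\xi T}H+\frac{\mathbb E[X]+L}{k+1}.$$
By (1), $\Delta\,\mathbb E[X]\le R_T+H$. Substituting in (5) and using $\varepsilon\le\min\{k\Delta,H\}$ gives
$$R_T\le\frac k{k+1}R_T+3\xi T+4SHn+H+HL .$$
Since $n\ge L+1$, it follows that
$$R_T\le(k+1)(3\xi T+5SHn)=\delta T/2+5(k+1)SHn .$$
Finally $N\le AH^2(AL)^k/\xi$, so $n\le17Y^2AH^2(AL)^k\Lambda/\xi^3$. The last term is at most $\delta T/2$ for $T$ as stated, the factor $\ln T$ being absorbed as in A.3. ∎

### A.6 Proof of Theorem 8

**Construction.** Let $\mathcal A=\mathcal B=\{0,\dots,A-1\}$ and $d:=k\ell$. The secret is a sequence $(x_t)$ of period $d$. Each of the $k$ consecutive segments of length $\ell$ in a period contains exactly one nonzero entry. There are $((A-1)\ell)^k$ secrets.

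While the lock is closed, action $0$ pays $\Delta$ and the other actions pay $0$. The lock opens for good, and the observation says so, once $a_t=x_t$ has held for $d$ consecutive steps. The abstract state is $t\bmod d$ while the lock is closed. Afterwards it is one of $d$ further states, which records the opening time modulo $d$.

Define
$$v(t):=\Delta\sum_{j\ge0}\gamma^j\big(1+\mathbf 1[x_{t+j}\ne0]\big).$$
Define also a *credit* $w$, initially $0$. It becomes $(w+2\Delta\mathbf 1[x_t\ne0])/\gamma$ if $a_t=x_t$, and $0$ otherwise. Any $d$ consecutive steps contain exactly $k$ nonzero entries, and $\gamma^d\ge3/4$. Hence $0\le w\le\frac83k\Delta$ up to the opening.

Put $U:=v(t)+w$, and freeze $U$ when the lock opens. From then on, action $0$ pays $(1-\gamma)U$ and every other action pays $\Delta$ less. Since $(1-\gamma)U\in[\Delta,3\Delta]$, all rewards lie in $[0,1]$. They take finitely many values.

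**Values.** While the lock is closed, the difference $U(h)-r-\gamma U(h')$ equals

- $0$ if $a_t=x_t$;
- $w+\Delta$ if $a_t\ne x_t$ and one of the two is $0$;
- $w+2\Delta$ otherwise.

Once the lock is open, it equals $0$ for action $0$ and $\Delta$ for the others. Hence $U=V^*$ and the map has action gap $\Delta$. Since $v$ has period $d$, we have $\varepsilon_V\le3k\Delta$.

**Regret.** While the lock is closed,
$$(1-\gamma)V^*(h_t)-r_t\ge(1-\gamma)\Delta\sum_{i\ge1}k\gamma^{id}\ge\frac{\Delta k\gamma^d}d\ge\frac{3\Delta}{4\ell}.$$
Afterwards this quantity is nonnegative.

Draw the secret uniformly, fix the agent's seed, and consider its actions against a lock that never opens. They do not depend on the secret. Each window of $d$ actions matches at most one secret. So the lock opens within $T$ steps with probability at most $T((A-1)\ell)^{-k}\le1/3$. The average regret is therefore at least $\Delta T/(2\ell)$. ∎

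## B Lemmas

Fix the past at the start of a block, including its history $h$ and its distribution $p$. An *outcome* $\omega$ is a possible record of the finished block, consisting of its actions, observations, rewards and coins. Let $\nu(\omega)$ be the product of the environment and coin probabilities along $\omega$. Let $\mathbf 1_c(\omega)$ indicate that controller $c$ agrees with $\omega$.

We write $\mathbb E^c$ for expectation when $c$ is the controller drawn, with masses still computed from $p$. The history and abstract state at the end of the block are $h'$ and $s'$.

**Lemma 9** (Importance weights). *For every function $f$ of the outcome, $\mathbb E[f\mathbf 1_c/m]=\mathbb E^c[f]$. Moreover, $\mathbb E[1/m]\le N$.*

*Proof.* The outcome $\omega$ has probability $\mathbf 1_c(\omega)\nu(\omega)$ given $c$, and probability $m(\omega)\nu(\omega)$ overall. This proves the first claim and shows that $\mathbb E[1/m]=\sum_\omega\nu(\omega)$.

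Under uniformly random abstract actions, the outcomes are disjoint events of probability at least $A^{-L}\nu(\omega)$. So the sum is at most $A^L$.

Now let $M<\infty$, and let $\sigma$ be a partial record from which the block continues, so that $m(\sigma)\ge1/M$. The outcomes that extend $\sigma$ by exactly one step have total $\nu$-weight at most $A\nu(\sigma)\le AM\Pr(\sigma)$. The sum of $\Pr(\sigma)$ over all such $\sigma$ is the expected length of the block, which is at most $H$. ∎

The next lemma follows Neu's analysis of implicit exploration [22].

**Lemma 10** (One batch). *Fix $c^\circ\in\mathcal C$ and a batch. Let $y_i$ be the target $y$ of its $i$-th block. Let $y_i^\circ$ be the expectation of that target under $\mathbb E^{c^\circ}$, given the past at the start of that block. Conditionally on the past at the start of the batch, with probability at least $1-2/T^2$,*
$$\sum_{i\le j}(y_i^\circ-y_i)\le n\xi\qquad\text{for all }j\le n .$$

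*Proof.* Put
$$f_i:=1-\frac{y_i}Y,\qquad f_i^\circ:=1-\frac{y_i^\circ}Y,\qquad \hat f_i(c):=\frac{f_i\mathbf 1_c}{m_i+\theta},\qquad \zeta_i:=\frac\theta{m_i+\theta}.$$
All sums below run over $i\le j$. The standard inequality for exponential weights with nonnegative losses is
$$\sum_i\langle p_i,\hat f_i\rangle\le\sum_i\hat f_i(c^\circ)+\frac{\ln|\mathcal C|}\theta+\frac\theta2\sum_i\langle p_i,\hat f_i^{\,2}\rangle .$$
We have $\langle p_i,\hat f_i\rangle\ge f_i-\zeta_i$ and $\theta\langle p_i,\hat f_i^{\,2}\rangle\le\zeta_i$. Hence
$$\sum_if_i\le\sum_i\hat f_i(c^\circ)+\frac{\ln|\mathcal C|}\theta+\frac32\sum_i\zeta_i .$$

Use $e^{x/(1+x)}\le1+x$, first with $x=\theta f_i\mathbf 1_{c^\circ}/m_i$ and then with $x=\theta/m_i$. By Lemma 9, given the past,
$$\mathbb E\,e^{\theta\hat f_i(c^\circ)}\le e^{\theta f_i^\circ},\qquad \mathbb E\,e^{\zeta_i}\le e^{\theta N}.$$
Apply the maximal inequality to the two resulting nonnegative supermartingales. With probability at least $1-2/T^2$, for all $j\le n$,
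$$\sum_i\hat f_i(c^\circ)\le\sum_if_i^\circ+\frac{2\ln T}\theta,\qquad\sum_i\zeta_i\le\theta Nn+2\ln T .$$
Since $\Lambda\le n$, these bounds combine to give
$$\sum_i(f_i-f_i^\circ)\le\frac\Lambda\theta+\frac32\theta Nn+\frac32\Lambda\le4\sqrt{Nn\Lambda}\le\frac{n\xi}Y.\qquad∎$$

**Lemma 11** (Following the comparator). *Let $c^\circ$ be an abstract policy attaining $\varepsilon_\pi^\Pi$, and let $U:=V^\Pi-\varepsilon_\pi^\Pi H$. Then $\mathbb E^{c^\circ}[G+\mathbf 1_{\rm cut}U(h')]\ge U(h)$.*

*Proof.* Under $c^\circ$ we have $U(h_t)\le\mathbb E[r_t+\gamma U(h_{t+1})\mid h_t]$, because $1+\gamma H=H$. Consider the reward collected so far in the block, plus $U$ of the current history if the block has not expired. This process is a submartingale. Stop it at the end of the block, which comes within $L$ steps. ∎

**Lemma 12** (From blocks to regret). *Let $D\ge0$ and $u(s):=\inf_{\psi(h)=s}V^\Pi(h)-D$. Suppose that some $c^\circ\in\mathcal C$ satisfies, for every $h$ and every $p$ of full support,*
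$$\mathbb E^{c^\circ}\big[G+\mathbf 1_{\rm cut}(u(s')+\lambda)\big]\ge V^\Pi(h)-D.\tag{6}$$
*Let $C$ be the number of cut blocks that start before time $T$. Then*
$$R_T^\Pi\le DT/H+\lambda\,\mathbb E[C]+\xi T+4SHn .$$

*Proof.* Since $R_T^\Pi\le T$, we may assume $D\le H$. Consider the blocks that start before time $T$. Block $i$ has label $z_i$, initial history $h^i$, reward $G_i$ and target $y_i$, and uses the table $\hat v_i$. Let $K_z$ count these blocks with label $z$, so that $\sum_zK_z\le T$.

At most $T$ batches start before time $T$. With probability at least $1-2/T$, all of them satisfy Lemma 10. We work on this event.

*Optimism.* We show by induction that $\hat v_i\ge u$. This holds initially. While it holds, (6) gives
$$y_i^\circ\ge V^\Pi(h^i)-D\ge u(\psi(h^i)).$$
So when a batch with label $s\ne\bot$ is completed, Lemma 10 gives $\bar y+\xi\ge u(s)$, and the update preserves the claim.

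*Blocks labelled $\bot$.* Summing Lemma 10 over their batches gives
$$\sum_{z_i=\bot}\big(V^\Pi(h^i)-D-y_i\big)\le\xi K_\bot+n.\tag{7}$$

*Blocks labelled $s$.* During the first batch $\hat v(s)=H$. During each later batch, $\hat v(s)$ is at most $\xi$ plus the mean target of the previous batch. Targets are nonnegative, so
$$\sum_{z_i=s}\big(\hat v_i(s)-y_i\big)\le\xi K_s+nH.\tag{8}$$

*Telescoping.* If block $i$ is cut, then $y_i-G_i=\lambda+\hat v_i(z_{i+1})$. Otherwise $y_i=G_i$. Each entry of $\hat v$ only decreases, by at most $H$ in total, and the last block contributes a table value of at most $H$. Hence
$$\sum_i(y_i-G_i)\le\lambda C+\sum_{z_i\ne\bot}\hat v_i(z_i)+SH+H.\tag{9}$$

Adding (7), (9) and (8) for all $s$ yields
$$\sum_{z_i=\bot}\big(V^\Pi(h^i)-D\big)-\sum_iG_i\le\lambda C+\xi T+n+SHn+SH+H .$$
Off our event the left side is at most $TH$, which adds at most $2H$ in expectation.

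*Back to regret.* We have $\sum_iG_i\le\sum_{t<T}r_t+L$. A block labelled $\bot$ starts at time $0$. One starts at time $t\ge1$ exactly when the coin after step $t-1$ calls for expiry, and that coin is independent of $h_t$. Therefore
$$\mathbb E\sum_{z_i=\bot}\big(V^\Pi(h^i)-D\big)\ge(1-\gamma)\sum_{t<T}\mathbb EV^\Pi(h_t)-DT/H-H .$$
The additive terms total $n+SHn+SH+4H+L$. This is at most $4SHn$, because $n\ge4H+L$. ∎

## C List of Notation

| Symbol | Explanation |
|---|---|
| $\gamma,\ H$ | discount factor and effective horizon $1/(1-\gamma)$ |
| $\psi,\ S,\ A$ | homomorphism and its numbers of abstract states and actions |
| $\Pi,\ \pi,\ \breve\pi$ | history-based policy, abstract policy and its uplift |
| $\varepsilon_V,\ \varepsilon_\pi,\ \Delta$ | value error, policy error and action gap |
| $R_T^\Pi,\ R_T$ | regret against $\Pi$ and against an optimal policy |
| $\mathcal C,\ p_z$ | set of controllers and their distribution at label $z$ |
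| $L,\ M,\ N$ | length limit, inverse mass limit and width of the cut rule |
| $m,\ G,\ y$ | mass, total reward and target of a block |
| $\hat v,\ \lambda,\ \xi$ | value table, bonus per cut and accuracy |
| $n,\ \theta,\ Y,\ \Lambda$ | batch size, learning rate, bound on targets and $\ln(\lvert\mathcal C\rvert T^2)$ |
| $\nu(\omega)$ | product of environment and coin probabilities along an outcome |
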